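# The limits of pair-specific variance elicitation for priors on connectivity networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian analysis of functional connectivity requires a prior on a $K\times K$ correlation matrix, and an expert would like to set the mean and variance of each entry. The Inverse-Wishart prior offers one parameter for all the variances. This paper determines, up to constant factors, how much better any prior can do for generic requests. These are variances $v(1+\theta\xi_{kk'})$ with $v\le1/2$ and $\theta\le1$, where the $\xi_{kk'}\in[-1,1]$ are independent and centered, with variances bounded below. As $K\to\infty$, the critical heterogeneity is $\theta^\star=\sqrt{\log(e/v)/(Kv)}$. When $\theta/\theta^\star\to\infty$, no prior, whatever its mean, approximates the request asymptotically better in mean square than an Inverse-Wishart prior. When $\theta/\theta^\star$ is below a small constant, we construct a prior with centered correlations and exactly the requested variances. For fixed $\theta$, the transition occurs at a prior sample size $1/v$ of order $K/\log K$. We also show that, with independent edge indicators of fixed probability and a spike at zero, the largest common slab variance has order $\log K/K$.

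## 1 Introduction

A functional connectivity network is often represented by the correlation matrix of signals recorded in $K$ brain regions. Knowledge about such a network is naturally expressed pair by pair, through a plausible value for each correlation and a degree of confidence in that value. These statements cannot be chosen freely, because the matrix must be positive semidefinite.

Jiang et al. (2026) build an elicitation framework around this difficulty. Under their Inverse-Wishart ($\mathcal{IW}$) prior, the correlation of pair $(k,k')$ has, to first order, mean $P_{kk'}$ and variance $(1-P_{kk'}^2)^2/(\nu-K+1)$. Once the means are chosen, the single number $\nu$ determines all the variances. It is natural to look for a richer family in which each pair has its own degrees of freedom. We ask how far this improvement can go, allowing every probability distribution on correlation matrices.

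Two types of earlier results bear on the question. The first concerns particular families. Barnard et al. (2000) describe the marginals induced by the $\mathcal{IW}$ prior, and Hansen (2026) studies entrywise shrinkage under LKJ priors. Carter and Rossell (2026) show that a matrix with unit diagonal and iid centered entries stops being positive definite when their variance exceeds about $1/(4K)$. These results do not constrain other joint distributions.

The second type applies to all priors. If the correlations are centered, the Schur product theorem shows that their variances, completed by a unit diagonal, form a positive semidefinite matrix. This test does not exclude generic variances of order $K^{-1/2}$. A stronger restriction follows from learning theory. The local complexity bound of Srebro et al. (2010), applied to the max-norm ball as in Foygel and Srebro (2011), excludes generic variances much larger than $\log^3K/K$.

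In this work, we find the exact order at every variance level. Our first contribution is an inequality satisfied by the variances of all priors, in which $\log^3K$ is replaced by the optimal factor $\log(e/v)$. Our second contribution is a matching construction, which reproduces every requested variance exactly. The inequality also shows that correlation matrices supported on a dense random graph have squared Frobenius norm $O(K\log K)$. For such matrices, this strengthens the rank bound of Alon et al. (2020).

**Organization.** Section 2 defines the elicitation problem and states the threshold. Section 3 presents the inequality and the constructions behind it. Section 4 applies them to priors with edge indicators. All proofs are in Appendix A.

**Notations.** Random quantities are in bold in the main text. An *array* is a symmetric $K\times K$ matrix with zero diagonal, and a scalar used as an array fills all off-diagonal positions. Products, powers and inequalities are entrywise unless stated otherwise. We write $\langle A\rangle$ for the average of $A_{kk'}$ over $k<k'$, and $\|A\|$ for the operator norm. The letters $c,C$ denote positive absolute constants, and $x\lesssim y$ means $x\le Cy$.

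## 2 Elicitation of pair-specific variances

### 2.1 Elicitation model

A *prior* is the law of a random $K\times K$ correlation matrix $\mathbf R$, possibly singular. Its *variance array* is $V_{kk'}=\mathbb V(\mathbf R_{kk'})$.

**Inverse-Wishart benchmark.** With a diagonal scale matrix, each $\mathcal{IW}$ correlation has density proportional to $(1-r^2)^{(\nu-K-1)/2}$ (Barnard et al., 2000). The variance array is therefore the constant $v=1/(\nu-K+2)$. We call $1/v$ the prior sample size.

We describe an expert whose confidence varies from pair to pair as follows.

**Definition 2.1.** A *generic request* with level $v\in(0,1/2]$ and heterogeneity $\theta\in(0,1]$ is the array
$$\mathbf T_{kk'}=v(1+\theta\boldsymbol\xi_{kk'}),$$
where the $\boldsymbol\xi_{kk'}$, $k<k'$, are independent, centered and $[-1,1]$-valued, with variances at least $\tau^2>0$.

The prior is chosen after the request is known. Randomness only expresses which requests are typical. For uniform signs, for example, our results concern almost all ways of assigning two confidence levels to the pairs.

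### 2.2 Threshold for elicitation

Define
$$\delta_K(v)=\sqrt{\frac{v\log(e/v)}{K}},\qquad \theta^\star=\frac{\delta_K(v)}{v},$$
with $\delta_K(0)=0$. The function $\delta_K$ is increasing and concave on $[0,1]$.

**Theorem 1.** *Fix $\tau>0$. With probability tending to one as $K\to\infty$, the following hold for all $v\in(0,1/2]$ and $\theta\in(0,1]$.*

1. *Every prior, whatever its mean, satisfies*
$$\big\langle(V-\mathbf T)^2\big\rangle\ \ge\ \Big(1-\frac{C\theta^\star}{\tau^2\theta}\Big)\big\langle(v-\mathbf T)^2\big\rangle .$$
*In particular, no prior has $V=\mathbf T$ when $\theta>C\theta^\star/\tau^2$.*

2. *Let $P$ be a correlation matrix with smallest eigenvalue at least $\kappa\in(0,1]$. If*
$$v\le\kappa^2/2\qquad\text{and}\qquad\theta\le\frac{c\,\kappa}{\sqrt{\log(e/\kappa^2)}}\,\theta^\star,$$
*then some prior on positive definite correlation matrices has $\mathbb E(\mathbf R)=P$ and $V=\mathbf T$.*

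**Interpretation.** The quantity $\langle(v-\mathbf T)^2\rangle$ is the error of the $\mathcal{IW}$ benchmark, which discards all pair-specific information. When $\theta/\theta^\star\to\infty$, every other prior removes at most a vanishing fraction of that error.

For fixed $\theta,\tau,\kappa$, exact elicitation is possible when the prior sample size exceeds a large multiple of $K/\log K$, and impossible below a small multiple. For a fixed prior sample size, generic relative differences between variances are limited to order $K^{-1/2}$.

**Remark 1.** Point 1 extends to structured baselines. Let $B$ be the variance array of any prior with $\langle B\rangle\le v$, such as an $\mathcal{IW}$ prior with a general scale matrix. For $\mathbf T=B+v\theta\boldsymbol\xi$, the inequality holds with $\langle(B-\mathbf T)^2\rangle$ on the right.

## 3 Variance arrays of general priors

### 3.1 A constraint on all priors

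Point 1 of Theorem 1 comes from a bound on how closely variances can follow a random pattern.

**Theorem 2.** *Let $K\ge2$, and let $\boldsymbol\xi$ have independent centered entries in $[-1,1]$. With probability at least $1-e^{-K}$, every prior and every correlation matrix $R$ satisfy*
$$|\langle\boldsymbol\xi V\rangle|\le C\,\delta_K(\langle V\rangle),\qquad |\langle\boldsymbol\xi R^2\rangle|\le C\,\delta_K(\langle R^2\rangle).$$

The proof locates $R$ in a decreasing sequence of convex sets. The cost of describing each refinement is charged to the decrease in the maximum of $\log\det(I+Q)$ over these sets. This potential lies between $0$ and $K$, so all scales share one budget.

Chaining with a convex potential goes back to the ellipsoid theorem (Talagrand, 2014), and Rudelson (1999) used such constructions for quadratic processes. Burstein et al. (2026) recently used one entropy potential across scales for restricted isometries, improving on the multiscale decomposition of Haviv and Regev (2017). Christiano (2014) used the log-determinant as a regularizer in online learning. Our argument combines these ideas with Gaussian sampling and adaptively weighted norms.

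The logarithm in Theorem 2 can only be gained with heavy-tailed marginals.

**Proposition 3.** *Under the assumptions of Theorem 2, with probability at least $1-e^{-K}$, every prior satisfies*
$$|\langle\boldsymbol\xi V\rangle|\le C\,\langle M_4\rangle^{1/4}/\sqrt K,$$
*where $M_4$ is its array of fourth central moments.*

If the variances are at most $2v$ and the kurtoses are bounded, the right side is $O(\sqrt{v/K})$.

### 3.2 Priors with prescribed variances

The converse rests on a deterministic condition on the request.

**Theorem 4.** *There is an absolute constant $c_1>0$ with the following property. Let $0<v\le1/2$, and let $X$ be an array such that*
$$|X|\le c_1v,\qquad \|X\|\le c_1\sqrt{v\log(e/v)},\qquad \sum_lX_{kl}X_{k'l}\le c_1v\quad(k\ne k').$$
*Then $v+X$ is the variance array of a prior with mean $I$ on positive definite correlation matrices.*

**Construction.** A random half of the regions is distributed uniformly among a number of groups of order $1/v$. Each remaining region favors the groups whose members it should have large variances with. Choosing among many groups produces the logarithm, as in the search for submatrices of large average (Gamarnik and Li, 2018). The resulting variances have an error of order $v^{4/5}$ in operator norm, which a second mixture component cancels exactly.

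Theorem 4 only allows small relative deviations. For larger ones we use cliques of logarithmic size, in the spirit of random graph coloring (Grimmett and McDiarmid, 1975).

**Proposition 5.** *Fix $B\ge2$, and let the array $\mathbf A$ have independent entries in $[0,B]$ with mean one. There is $c_B>0$ such that, with probability tending to one, every array $v\mathbf A$ with $0\le v\le c_B\log K/K$ is the variance array of a prior with mean $I$ on positive definite correlation matrices.*

## 4 Application to priors with edge indicators

Gorbach et al. (2020) give each pair an independent connection indicator, which selects the distribution of its correlation. Jiang et al. (2026) point out that this ignores positive definiteness. One could try to keep the indicators and repair the model by making the correlations dependent given the graph.

Theorem 1 limits all such repairs. Suppose that the indicators are fair, and that the conditional variances are $v_1$ on edges and $v_0$ elsewhere, with $v=(v_0+v_1)/2\le1/2$. For a typical graph, necessarily $|v_1-v_0|\lesssim\delta_K(v)$. When unconnected pairs have correlation exactly zero, the restriction applies to each individual matrix.

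**Corollary 6.** *Fix $p\in(0,1)$, and include each pair in a graph independently with probability $p$. There are $c_p,C_p>0$ such that, with probability tending to one:*

1. *Every correlation matrix that vanishes on the non-edges satisfies $\|R\|_F^2\le C_pK\log K$.*
2. *Some prior on positive definite matrices of this kind has mean $I$ and variance $c_p\log K/K$ on every edge.*

Since $\operatorname{rank}(R)\ge K^2/\|R\|_F^2$, Point 1 implies a rank of order at least $K/\log K$. Alon et al. (2020) proved that rank bound over every field and without positivity. Point 1 shows in addition that a correlation matrix on the graph cannot place a fixed fraction of its trace on $o(K/\log K)$ eigenvalues.

## 5 Conclusion and perspectives

For generic requests with fixed heterogeneity and prior sample size $o(K/\log K)$, the single variance parameter of the Inverse-Wishart prior does asymptotically as well as any prior. At a large enough multiple of $K/\log K$, all the variances can be elicited exactly.

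Our constants are not optimized and give no numerical rule for a particular atlas. The constructed priors are discrete and are not conjugate. Requests with structure, such as one confidence level per region, fall outside Definition 2.1. It would be interesting to find the exact constant at the threshold, and a computationally convenient family that approaches it.

## Appendix A Proofs

### A.1 Theorem 1

We use Theorems 2 and 4 and Proposition 5, which are proved below.

**Proof of Point 1 and Remark 1.** Let $T=B+v\theta\xi$ as in Remark 1. Point 1 is the case $B=v$. We have
$$\langle(V-T)^2\rangle-\langle(B-T)^2\rangle=\langle(V-B)^2\rangle-2v\theta\langle\xi(V-B)\rangle .$$
If $\langle(V-B)^2\rangle^{1/2}\ge2v\theta$, this is nonnegative by Cauchy–Schwarz. Otherwise $\langle V\rangle\le3v$, and Theorem 2 applied to $V$ and $B$ bounds it below by $-Cv\theta\delta_K(v)=-Cv^2\theta\theta^\star$. With probability tending to one, $\langle\xi^2\rangle\ge\tau^2/2$. Then $\langle(B-T)^2\rangle\ge v^2\theta^2\tau^2/2$, and the claim follows.

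**Proof of Point 2.** First let $P=I$ and $\theta\le c\theta^\star$. With probability tending to one, three properties hold:

- $\|\xi\|\le C\sqrt K$, the standard bound for symmetric matrices with independent centered bounded entries (Vershynin, 2018, Section 4.4).
- $|\sum_l\xi_{kl}\xi_{k'l}|\le K^{2/3}$ for all $k\ne k'$, by Hoeffding's inequality.
- The conclusion of Proposition 5 holds for $A=1+\xi$, with its constant $c_2$.

Suppose that $\theta\le c_1$, and put $X=v\theta\xi$. The first two conditions of Theorem 4 hold if $c$ is small. Considering $v<1/K$ and $v\ge1/K$ separately gives $v\theta^2\le\log(eK)/K$. Hence the third condition holds for large $K$.

Suppose instead that $\theta>c_1$. Then $Kv\le(c/c_1)^2\log(e/v)$, so $v\le c_2\log K/K$ for small $c$ and large $K$. Thus $T=(1-\theta)v+\theta vA$ is realized by mixing the $\mathcal{IW}$ benchmark with the prior of Proposition 5.

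For general $P$, put $v'=v/\kappa^2$. Since $\log(e/v)\le\log(e/v')\log(e/\kappa^2)$, the case just treated gives a positive definite $R_0$ with mean $I$ and variance array $v'(1+\theta\xi)$. Take $R=(P-\kappa I)+\kappa R_0$. ∎

### A.2 Theorem 2

Until the last part of this subsection, $E$ is any set of $N$ pairs in $\{1,\dots,K\}$, and $\langle\cdot\rangle$ is the average over $E$. In averages, seminorms and entrywise operations, matrices are viewed as functions on $E$.

We start with a standard PAC-Bayesian inequality (see Catoni, 2007).

**Lemma 7.** *Let $\pi$ be a measure of mass at most one on a space $\Omega$, let $g:\Omega\to\mathbb R^E$ be measurable, and let $\lambda,u>0$. With probability at least $1-e^{-u}$, every probability measure $\rho$ with $\mathbb E_\rho\langle g^2\rangle<\infty$ satisfies*
$$\langle\xi\,\mathbb E_\rho g\rangle\le\frac\lambda2\,\mathbb E_\rho\langle g^2\rangle+\frac{\mathrm{KL}(\rho\|\pi)+u}{\lambda N}.$$

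*Proof.* Put $F=\lambda N\langle\xi g\rangle-\lambda^2N\langle g^2\rangle/2$. Hoeffding's lemma gives $\mathbb E_\xi\int e^F d\pi\le1$. Hence $\int e^Fd\pi\le e^u$ with probability at least $1-e^{-u}$. By Jensen's inequality, $\mathbb E_\rho F\le\mathrm{KL}(\rho\|\pi)+\log\int e^Fd\pi$. ∎

For a weight $w\ge0$ on $E$ with $\langle w\rangle\le1$, define the Orlicz seminorm
$$|f|_w=\inf\{t>0:\langle w(e^{f^2/t^2}-1)\rangle\le1\}.$$
The definition gives $\langle wf^2\rangle\le|f|_w^2$. It also gives $|f|_w\le2|f|_{w'}$ when $w\le2w'$, and
$$\langle e^{f^2/t^2}\rangle\le3\quad\text{when } w\ge1/2\text{ and }|f|_w\le t.\tag{1}$$
On correlation matrices, $\Phi(Q)=\log\det(I+Q)$ is strictly concave and takes values in $[0,K\log2]$.

**Lemma 8.** *Let $S$ be a compact convex set of correlation matrices, and let $y$ maximize $\Phi$ on $S$. Let $j\ge1$, $r>0$ and $m=\lceil400/r^2\rceil$. Then*
$$S(j)=\{Q\in S:\Phi(Q)\ge\Phi(y)-j\}$$
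*has an $r$-net for $|\cdot|_w$ with at most $4e^{mj}$ points.*

*Proof.* Let $\mathbb P_Q$ be the law of $m$ independent $\mathcal N(0,I+Q)$ vectors. For $Q\in S(j)$, with matrix operations inside the trace,
$$\mathrm{KL}(\mathbb P_Q\|\mathbb P_y)=\frac m2\Big[\operatorname{tr}\big((I+y)^{-1}(Q-y)\big)+\Phi(y)-\Phi(Q)\Big]\le\frac{mj}2 .$$
Indeed, the trace is the derivative of $\Phi$ at $y$ towards $Q$, which is nonpositive.

Let $t_{kl}$ be the sample mean of the product of the signs of coordinates $k$ and $l$. Its expectation is $(2/\pi)\arcsin(Q_{kl}/2)$. For $\widehat Q_{kl}=2\sin(\pi t_{kl}/2)$, Hoeffding's inequality gives
$$\mathbb P_Q(|\widehat Q_{kl}-Q_{kl}|>x)\le2e^{-mx^2/(2\pi^2)}.$$
Therefore
$$\mathbb E_Q\,e^{m(\widehat Q_{kl}-Q_{kl})^2/100}-1\le\int_1^\infty2z^{-5}dz=\tfrac12 .$$
By Markov's inequality, the event $\{|\widehat Q-Q|_w\le r/2\}$ has $\mathbb P_Q$-probability at least $1/2$.

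For any event $A$, data processing gives $\mathrm{KL}(\mathbb P_Q\|\mathbb P_y)\ge\mathbb P_Q(A)\log(1/\mathbb P_y(A))-\log2$. Our event thus has $\mathbb P_y$-probability at least $e^{-mj}/4$. For a family of matrices at mutual distances greater than $r$, these events are disjoint, so the family has at most $4e^{mj}$ members. A maximal such family is an $r$-net. ∎

**Lemma 9.** *Let $1/K\le v\le1$. With probability at least $1-e^{-K}$, every correlation matrix with $\langle R^2\rangle\le v$ satisfies*
$$\langle\xi R^2\rangle\lesssim\sqrt{Kv\log(e/v)/N}.$$

*Proof.* Put $L=2\log(e/v)$ and $\eta_s=4\cdot8^{-s}$. Let $n$ be the least integer with $\eta_n^2\le v$. Then $1\le n\lesssim L\lesssim K$ and $\eta_n^2>v/64$.

**Step 1: nested sets.** Let $S_0$ be the set of correlation matrices with $\langle Q^2\rangle\le v$. Set $y_{-1}=I$, which vanishes on $E$, and $w_{-1}=1$. Given $R\in S_0$, repeat the following for $s=0,1,\dots$.

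1. Let $y_s$ maximize $\Phi$ on $S_s$. Put $w_s=w_{s-1}/2+1/4+y_s^2/(4v)$, and write $|\cdot|_s=|\cdot|_{w_s}$.
2. Let $Q_s$ maximize $\Phi$ on $\{Q\in S_s:|Q-R|_s\le\eta_{s+1}/4\}$. Put $j_s=1+\lfloor\Phi(y_s)-\Phi(Q_s)\rfloor$.
3. In an $(\eta_{s+1}/4)$-net of $S_s(j_s)$ given by Lemma 8, choose $Z_s$ with $|Z_s-Q_s|_s\le\eta_{s+1}/4$.
4. Put $S_{s+1}=\{Q\in S_s:|Q-Z_s|_s\le\eta_{s+1}/2\}$.

Each net is fixed in advance as a function of $(s,S_s,w_s,j_s)$. Hence the history $h_s=(j_t,Z_t)_{t\le s}$ determines $S_{s+1}$ and $y_0,\dots,y_{s+1}$ without further reference to $R$.

By induction, $\langle w_s\rangle\le1$, $w_s\ge1/2$ and $w_s\le2w_{s+1}$. Moreover,
$$R\in S_s,\qquad |Q-Q'|_{s-1}\le\eta_s\quad\text{for all }Q,Q'\in S_s.\tag{2}$$

**Step 2: cost of the histories.** If $Q\in S_{s+2}$, then
$$|Q-R|_s\le2|Q-R|_{s+1}\le2\eta_{s+2}=\eta_{s+1}/4 .$$
Thus $\Phi(y_{s+2})\le\Phi(Q_s)$, and $j_s\le1+\Phi(y_s)-\Phi(y_{s+2})$. Summing gives $\sum_{s<n}j_s\le n+2K\lesssim K$.

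Put $m_s=\lceil6400/\eta_{s+1}^2\rceil$ and $H_s=3\sum_{t\le s}m_tj_t$. Since $\sum_{j\ge1}4e^{m_sj}e^{-3m_sj}<1$, the masses $e^{-H_s}$ sum to at most one over all histories $h_s$. Also,
$$\sum_{s<n}\eta_s^2H_s\lesssim\sum_{t<n}\eta_t^2m_tj_t\lesssim K.\tag{3}$$

**Step 3: size of the increments.** For $Q\in S_s$, put $\Delta=|Q-y_{s-1}|+|y_s-y_{s-1}|$. Then
$$|Q^2-y_s^2|\le2|y_{s-1}||Q-y_s|+\Delta^2.\tag{4}$$
From (1), (2) and $y_{s-1}^2\le4vw_{s-1}$, we obtain
$$\langle y_{s-1}^2(Q-y_s)^2\rangle\le4v\eta_s^2,\qquad\big\langle e^{\Delta^2/(256\eta_s^2)}\big\rangle\le3.\tag{5}$$
The second bound uses that $Q,y_s,y_{s-1}$ all lie in $S_{s-1}$, or in $S_0$ when $s=0$.

Define $f_s=(y_s^2-4L\eta_s^2)_+$, so that $f_0=0$. For $s<n$, the increment $g_s=f_{s+1}-f_s$ is a function of $h_s$.

On the support $A_s$ of $g_s$, we have $|y_t|>2\sqrt L\eta_t$ for some $t\in\{s,s+1\}$. There, either $|R|>\sqrt L\eta_{s+1}$ or $|y_t-R|>\sqrt L\eta_t$. By (1) and (2),
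$$\langle1_{A_s}\rangle\le\alpha_s+6e^{-L},\qquad\text{where }\alpha_s=\big\langle1\{|R|>\sqrt L\eta_{s+1}\}\big\rangle .$$
Taking $Q=y_{s+1}$ in (4) gives
$$|g_s|\le2|y_{s-1}||y_{s+1}-y_s|+(\Delta^2+4L\eta_s^2)1_{A_s}.$$
Since $L\ge2$, we have $z^2\le L^2(1+e^{z-L})$ for all $z\ge0$. Applying this to $z=\Delta^2/(256\eta_s^2)$ and using (5) yields
$$\langle g_s^2\rangle\lesssim v\eta_s^2+L^2\eta_s^4(\alpha_s+e^{-L}).$$
Summing a geometric series at each pair gives $\sum_sL\eta_s^2\alpha_s\lesssim\langle R^2\rangle\le v$. As $Le^{-L}\le v$ and $n\lesssim L$, it follows that
$$\sum_{s<n}\eta_s^{-2}\langle g_s^2\rangle\lesssim Lv.\tag{6}$$

**Step 4: the remainder.** Let $m=\lceil1/v\rceil$. Append to $h_{n-1}$ two samples of $m$ vectors in $\mathbb R^K$, with sample second-moment matrices $\widehat R$ and $\widehat R'$. Define $g_n=\widehat R\widehat R'-f_n$ entrywise on $E$.

Let $\pi$ give mass $e^{-H_{n-1}}$ to each history and make the vectors iid $\mathcal N(0,2I)$. Let $\rho$ fix the history of $R$ and make the vectors iid $\mathcal N(0,I+R)$. Then
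$$\mathbb E_\rho g_n=R^2-f_n,\qquad\mathrm{KL}(\rho\|\pi)\le H_n:=H_{n-1}+mK .$$
Under $\rho$, each $\widehat R_{kl}$ has variance $(4+R_{kl}^2)/m\le5v$. The average variance of $g_n$ is therefore at most $35v^2$.

Furthermore, $|R^2-f_n|\le|R^2-y_n^2|+2\sqrt L\eta_n|y_n|$. Using (4) and (5) with $Q=R$ gives $\langle(R^2-f_n)^2\rangle\lesssim Lv^2$. Hence
$$\eta_n^{-2}\,\mathbb E_\rho\langle g_n^2\rangle\lesssim Lv,\qquad\eta_n^2H_n\lesssim K.\tag{7}$$

**Step 5: summation.** For $0\le s\le n$, apply Lemma 7 to $g_s$, with parameter $\lambda/\eta_s^2$ and $u=K+\log(n+1)$. For $s<n$, the reference measure gives mass $e^{-H_s}$ to each history, and $\rho$ is the point mass at the history of $R$. The maps $g_s$ and the reference measures do not depend on $R$. Thus all $n+1$ inequalities hold for all $R$ with probability at least $1-e^{-K}$.

Their left sides add up to $\langle\xi R^2\rangle$. By (3), (6) and (7),
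$$\langle\xi R^2\rangle\lesssim\lambda Lv+\frac K{\lambda N}.$$
Take $\lambda=\sqrt{K/(NLv)}$. ∎

**Proof of Theorem 2.** Let $R$ and $R'$ be the Gram matrices of unit vectors $(u_k)$ and $(u'_k)$, and put $D=(R-R')/2$. Then $D_{kl}$ is the inner product of the unit vectors $(u_k,u'_k)/\sqrt2$ and $(u_l,-u'_l)/\sqrt2$. So $D$ is the restriction of a correlation matrix of size $2K$ to $E=\{(k,K+l):k<l\}$.

Apply Lemma 9 in size $2K$ to $\pm\xi$ and to all $v=2^{-i}\in[1/K,1]$. The total failure probability is at most $2(1+\log_2K)e^{-2K}\le e^{-K}$. When $\langle D^2\rangle<1/K$, use instead $|\langle\xi D^2\rangle|\le\langle D^2\rangle\le\delta_K(\langle D^2\rangle)$. We obtain, for all $R,R'$,
$$|\langle\xi D^2\rangle|\lesssim\delta_K(\langle D^2\rangle).$$
Taking $R'=I$ gives the second claim. For the first, draw $R$ and $R'$ independently from the prior. Then $V=2\,\mathbb E D^2$, and we conclude by the concavity and monotonicity of $\delta_K$. ∎

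### A.3 Proposition 3

In the setting of Lemma 9, suppose that $\langle R^4\rangle\le v^2$. Use Step 4 without a history, with $g=\widehat R\widehat R'$. Then
$$\mathbb E_\rho\langle g^2\rangle\le\langle(R^2+5v)^2\rangle\lesssim v^2,\qquad\mathrm{KL}(\rho\|\pi)\lesssim K/v.$$
Lemma 7 with $u=K$ and $\lambda=\sqrt{K/(Nv^3)}$ gives $\langle\xi R^2\rangle\lesssim\sqrt{Kv/N}$.

The same embedding and dyadic union bound give $|\langle\xi D^2\rangle|\lesssim\langle D^4\rangle^{1/4}/\sqrt K$ for all $D=(R-R')/2$. This bound is immediate when $\langle D^4\rangle^{1/2}<1/K$. For independent draws from a prior, $\mathbb ED^4\le M_4$ by convexity. Jensen's inequality finishes the proof. ∎

### A.4 Theorem 4

Let $\mathcal V$ be the set of variance arrays of priors with mean $I$ on positive definite correlation matrices. It is convex and contains $0$. It also contains $\mathbb ER^2$ for every random positive definite correlation matrix $R$, since replacing $R_{kl}$ by $s_ks_lR_{kl}$, with independent uniform signs, centers the entries.

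We use one further source of elements of $\mathcal V$. Let $x_1,\dots,x_K$ be random vectors with nonnegative coordinates and $\sum_bx_{kb}<1$. Then
$$\big(\mathbb E\,x_k\cdot x_l\big)_{k\ne l}\in\mathcal V.\tag{8}$$
To see this, take the Gram matrix of the vectors $(s_{kb}\sqrt{x_{kb}})_b$, with independent uniform signs $s_{kb}$, and raise its diagonal to one.

**Lemma 10.** *Let $0<w\le1/2$. If an array $Y$ satisfies $Y\ge-w$ and $\|Y\|\le w^{3/4}/4$, then $w+Y\in\mathcal V$.*

*Proof.* Let $R$ have unit diagonal and off-diagonal entries $\sqrt{w+Y_{kl}}$. For $t\ge-1$ we have $|\sqrt{1+t}-1-t/2|\le t^2/2$. Hence
$$R=\sqrt w\,\mathbf 1\mathbf 1^\top+(1-\sqrt w)I+\frac Y{2\sqrt w}+F,\qquad|F|\le\frac{Y^2}{2w^{3/2}}.$$
The row sums of the entrywise square $Y^2$ are at most $\|Y\|^2$, so $\|F\|\le1/32$. The third term has norm at most $1/8$. Since $1-\sqrt w>5/32$, the matrix $R$ is positive definite. ∎

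**Lemma 11.** *There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. Let $M\ge2$ be an integer, and let $a$ be an array such that*
$$|a|\le1/2,\qquad\|a\|^2\le c_0M\log M,\qquad\sum_la_{kl}a_{k'l}\le M\quad(k\ne k').$$
*Then some $W\in\mathcal V$ satisfies*
$$W\le\frac{C_0}M,\qquad\Big\|W-\frac{1+a/2}{9M}\Big\|\le C_0M^{-4/5}.$$

*Proof.* The entrywise square $a^2$ has row sums, and hence operator norm, at most $\|a\|^2$. For vectors in $\mathbb R^M$, we write $|\cdot|$ for the Euclidean norm and $e_b$ for the standard basis.

**Step 1: construction.** Split the indices into *sources* and *followers* by independent fair coins. We condition on this split until Step 4. Give each source $l$ an independent uniform label $b(l)\in\{1,\dots,M\}$. For a follower $k$, with products running over sources, put
$$Y_{kb}=\frac{\prod_{l:\,b(l)=b}(1+a_{kl})}{\prod_l(1+a_{kl}/M)},\qquad p_{kb}=\frac{Y_{kb}}{M+\sum_{b'}Y_{kb'}} .$$
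Then $\mathbb EY_{kb}=1$. If $c_0$ is small,
$$\mathbb EY_{kb}^{40}=\prod_l\frac{1+((1+a_{kl})^{40}-1)/M}{(1+a_{kl}/M)^{40}}\le\exp\Big(\frac CM\sum_la_{kl}^2\Big)\le M .$$
Put $p_k^*=\max(1/M,\max_bp_{kb})$ and $\varepsilon=2M^{-0.95}$. Since $p_{kb}\le Y_{kb}/M$, we have $\mathbb E(p^*_k)^{40}\le M^{-40}(1+M^2)$. In particular, $\mathbb E(p_k^*)^4\le\varepsilon^4$.

Let $\bar Y_k$ be the average of $Y_{kb}$ over $b$, and put $\mu_k=\mathbb E[\bar Y_k/(1+\bar Y_k)]$. By symmetry, $\mathbb Ep_{kb}=\mu_k/M$. For $b\neq b'$,
$$\mathbb E\,Y_{kb}Y_{kb'}=\prod_l\frac{1+2a_{kl}/M}{(1+a_{kl}/M)^2}\le1,$$
so $\mathbb E\bar Y_k^2\le2$. Cauchy–Schwarz then gives $1\le\mu_k\,\mathbb E[\bar Y_k(1+\bar Y_k)]\le3\mu_k$.

Apply (8) with $x_k=p_k/(3\mu_k)$ for followers and $x_l=e_{b(l)}/3$ for sources. Every coordinate has mean $1/(3M)$. Each entry of the resulting array is therefore $1/(9M)$ plus the covariance term $\mathbb E(x_k-\mathbb Ex_k)\cdot(x_l-\mathbb Ex_l)$. This term vanishes for two sources.

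**Step 2: influence of one source.** Fix a follower $k$ and a source $l$. Let $p_k^{l,b}$ be the value of $p_k$ when $b(l)$ is reset to $b$. Let $q=q_k^l$ be its value when the factor $1+a_{kl}$ is deleted from the numerator of $Y_{k,b(l)}$. Neither vector depends on $b(l)$. With $t=a_{kl}$,
$$p_k^{l,b}-q=\frac{t\,q_b(e_b-q)}{1+tq_b}.$$
Taking $b=b(l)$ shows that $\max_bq_b\le3p_k^*$, and that
$$|p_k-q|\lesssim|t|p_k^*,\qquad|p_{kb}-q_b|\lesssim|t|p_k^*\big(1\{b=b(l)\}+p_k^*\big)\quad\text{for every }b.$$
Put $H_{kb}=p_{kb}(e_b-p_k)$, which is the same vector for all sources $l$. These estimates give
$$p_k^{l,b}-q_k^l=a_{kl}H_{kb}+G_{klb},\qquad|G_{klb}|\lesssim a_{kl}^2\,p_k^*\big(1\{b=b(l)\}+p_k^*\big).\tag{9}$$
Write $\bar{\mathbb E}$ for expectation over the labels and an independent uniform $b$. Then
$$\bar{\mathbb E}|H_{kb}|^2\lesssim\varepsilon^2,\qquad\bar{\mathbb E}|G_{klb}|\lesssim a_{kl}^2\varepsilon^2,\qquad\bar{\mathbb E}|G_{klb}|^2\lesssim a_{kl}^4\varepsilon^2/M.\tag{10}$$

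**Step 3: covariance terms.** Consider a follower $k$ and a source $l$. We have $H_{kb}\cdot(e_b-\mathbf 1/M)=p_{kb}+O((p_k^*)^2)$. Since $q_k^l$ is independent of $b(l)$,
$$\begin{aligned}\mathbb E\,p_k\cdot(e_{b(l)}-\mathbf 1/M)&=\bar{\mathbb E}\,(p_k^{l,b}-q_k^l)\cdot(e_b-\mathbf 1/M)\\&=a_{kl}(\mu_k/M+r_k)+O(a_{kl}^2\varepsilon^2).\end{aligned}$$
Here $|r_k|\lesssim\varepsilon^2$, and $r_k$ does not depend on $l$. After division by $9\mu_k$, the follower–source block of covariance terms is that of $a/(9M)$, up to an error of operator norm $O(\varepsilon^2(\|a\|+\|a\|^2))$.

For the follower block, take a unit vector $z$ indexed by followers, and put $Z=\sum_kz_kp_k$. The Efron–Stein inequality, followed by (9) and (10), gives
$$\begin{aligned}\mathbb E|Z-\mathbb EZ|^2&\le\sum_l\bar{\mathbb E}\Big|\sum_kz_k(p_k^{l,b}-q_k^l)\Big|^2\\&\lesssim\|a\|^2\sum_kz_k^2\,\bar{\mathbb E}|H_{kb}|^2+\frac{\varepsilon^2}M\sum_l\Big(\sum_k|z_k|a_{kl}^2\Big)^2\\&\lesssim\varepsilon^2\big(\|a\|^2+\|a\|^4/M\big).\end{aligned}$$
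This bounds the operator norm of the matrix of covariance terms of the $p_k$. Rescaling by the factors $1/(3\mu_k)\le1$ and deleting the diagonal increase the bound by at most a factor of two.

Both errors are $O(M^{-0.9}\log^2M)$, and hence $O(M^{-4/5})$.

**Step 4: averaging over the split.** Let $W$ be the average of the resulting arrays. Each pair consists of one source and one follower with probability $1/2$. This gives the operator norm estimate.

For the entrywise bound, use $x_{kb}\le Y_{kb}/M$ for followers. A follower–source entry is at most $\mathbb EY_{k,b(l)}/M\le2/M$. The entry of two followers $k,k'$ is at most $M^{-1}\prod_l(1+\gamma_l)$, with the product over sources and
$$\gamma_l=\frac{a_{kl}a_{k'l}(M^{-1}-M^{-2})}{(1+a_{kl}/M)(1+a_{k'l}/M)}=\frac{a_{kl}a_{k'l}}M+O\Big(\frac{|a_{kl}a_{k'l}|}{M^2}\Big).$$
Averaging the product over the coins of the other indices gives $\prod_{l\ne k,k'}(1+\gamma_l/2)$. This is at most $\exp(1/2+C\|a\|^2/M^2)\lesssim1$. ∎

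**Proof of Theorem 4.** Choose an absolute constant $v_*\le1/4$ such that $C_0v^{4/5}\le v^{3/4}/4$ for all $v\le v_*$. When $v>v_*$, Lemma 10 applies directly if $c_1$ is small.

When $v\le v_*$, put $M=\lceil C_0/v\rceil$ and $a=36MX$. For small $c_1\le1/2$, the assumptions of Lemma 11 hold. We obtain $W\in\mathcal V$ with
$$W\le v,\qquad W=\frac1{9M}+2X+\Delta,\qquad\|\Delta\|\le v^{3/4}/4 .$$
The array $W'=2(v+X)-W$ is nonnegative. It equals $w-\Delta$, where $w=2v-1/(9M)\in[v,1/2]$. Lemma 10 gives $W'\in\mathcal V$, and therefore $v+X=(W+W')/2\in\mathcal V$. ∎

### A.5 Proposition 5

Put $d=\lfloor\log K/(10\log B)\rfloor$. For a set $S$ of fewer than $d$ indices, the products $\prod_{k\in S}A_{kl}$, $l\notin S$, are independent, have mean one and lie in $[0,K^{1/10}]$. By Hoeffding's inequality and a union bound over at most $K^d$ sets, with probability tending to one,
$$\sum_{l\notin S}\prod_{k\in S}A_{kl}=K\big(1+O(K^{-1/5})\big)\quad\text{for all such }S.\tag{11}$$

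Fix an array satisfying (11). For each set $S$ of size $d$, define
$$\lambda_S=(d-1)!\,K^{1-d}\prod_{\{k,l\}\subset S}A_{kl}.$$
Adding indices one at a time and using (11), we find, uniformly in $k,l$,
$$\lambda_k:=\sum_{S\ni k}\lambda_S=1+O(K^{-1/6}),\qquad\lambda_{kl}:=\sum_{S\ni k,l}\lambda_S=\frac{d-1}KA_{kl}\big(1+O(K^{-1/6})\big).$$

Draw an independent Poisson$(\lambda_S)$ number of copies of each $S$. Call $k$ and $l$ linked if they belong to a common copy and neither belongs to any other. Set $R_{kl}=1/2$ for linked pairs and $R_{kl}=0$ for the other pairs. The linked pairs form disjoint cliques, so $R$ is positive definite. Thus $\mathcal V$ contains the array
$$W_{kl}=\tfrac14\lambda_{kl}e^{\lambda_{kl}-\lambda_k-\lambda_l}=\bar vA_{kl}\big(1+O(K^{-1/6})\big),\qquad\bar v=\frac{d-1}{4e^2K}.$$

For large $K$, the array $D=\bar vA-(1-K^{-1/7})W$ has entries in $[0,1/(4K)]$. It belongs to $\mathcal V$: choose $j$ uniformly modulo $K$, and put correlation $\sqrt{KD_{kl}}\le1/2$ on the matching $\{k+l\equiv j\}$, with zeros on the other pairs. By convexity, $vA\in\mathcal V$ for all $0\le v\le\bar v/2$. ∎

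### A.6 Corollary 6

Let $G$ be the adjacency array and $\xi=G-p$. If $R$ vanishes on the non-edges and $x=\langle R^2\rangle>0$, then $\langle\xi R^2\rangle=(1-p)x$. Theorem 2 gives
$$x\le\frac{C\log(e/x)}{(1-p)^2K}.$$
Either $x<1/K$ or $\log(e/x)\le\log(eK)$. In both cases, $x\le C_p\log K/K$. Since $\|R\|_F^2=K+K(K-1)x$, Point 1 follows. Point 2 is Proposition 5 with $A=G/p$. ∎
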